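# Optimal Prophet Inequality with Samples on Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

One sample from each of $n$ distributions suffices for the optimal $\frac12$ prophet inequality (Rubinstein, Wang, and Weinberg). If each sample is available only with probability $p$, the optimal ratio falls to $\frac{p}{1+p}$ (Gravin, Li, and Tang). We ask what the same $pn$ expected samples are worth when the algorithm decides, during the game, which distributions to sample. We prove that *half a sample* per distribution already gives the ratio $\frac12$, and that no smaller rate does. Our main result is that for $p\le\frac12$ the optimal ratio is $\Theta\big(\sqrt{p/\log(1/p)}\big)$, a nearly quadratic improvement over every non-adaptive choice of samples.

## 1 Introduction

In the single-choice prophet inequality, $n$ boxes hold independent nonnegative values $X_i\sim\mathcal D_i$. An algorithm opens them in order and may keep one value, but cannot return to a box it has passed. If the distributions are known, it can earn half of the prophet's reward $\mathbb E[\max_iX_i]$, and the constant $\frac12$ is optimal [12, 14].

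Azar, Kleinberg, and Weinberg [3] proposed replacing the distributions by samples. Rubinstein, Wang, and Weinberg [13] showed that one sample per box preserves the ratio $\frac12$. Gravin, Li, and Tang [10] went below one sample. In their $p$-sample model, each box independently provides a sample with probability $p$, and they proved that the optimal ratio is $\frac p{1+p}$. In that model, the ratio $\frac12$ needs all $n$ samples, and a small ratio $c$ needs about $cn$.

Chance decides which boxes are sampled in [10]. When samples are scarce because they are costly, that decision belongs to whoever pays for them. A seller may, for instance, look into future buyers only once an attractive offer is on the table. This raises the question of how many samples a prophet inequality needs when they are drawn on demand.

### 1.1 Our Contributions

**Model and Results.** The algorithm may request a sample from any distribution at any time. Its *budget* is the expected number of requests on the worst instance, so the $p$-sample model is one way to spend a budget of $pn$. We obtain two tight results.

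- A budget of $n/2$ suffices for the ratio $\frac12$, and a budget of $n/2-1$ is necessary.
- With a budget of $pn$, where $p\le\frac12$, the optimal ratio is $\Theta\big(\sqrt{p/\log(1/p)}\big)$. Equivalently, a small ratio $c$ costs $\Theta(c^2\log(1/c)\cdot n)$ samples.

We also show which freedoms these gains depend on. The table lists the optimal ratios as $n\to\infty$.

| How the $pn$ samples are obtained | Optimal ratio |
|---|---|
| independently at random [10] | $p/(1+p)$ |
| by any non-adaptive rule | at most $p$ |
| adaptively, before the first box is opened | $\frac12$ is attained only if $p\ge1$ |
| on demand, never more than $pn$ in a run | at most $ep$ |
| on demand, each box with probability at most $p$ | $\min\{p,\frac12\}$ |
| on demand, $pn$ in expectation | $\frac12$ for $p\geq\frac12$; otherwise $\Theta\big(\sqrt{p/\log(1/p)}\big)$ |

We do not optimize the constants in the $\Theta(\cdot)$ bound. The exact ratio in the last row remains open for $p<\frac12$.

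**Techniques.** Our algorithms use just one number from each box, either its sample or its value. This reduces the problem to stopping at the maximum of a fixed sequence with paid peeks at future entries. Switching between samples and values at every left-to-right record then gives the ratio $\frac12$.

For a small budget, suppose first that the records are evenly spread. If there are at most $K$ of them, a blind guess finds the last with probability at least $1/K$. If there are more, about $n/K$ peeks suffice for a step of binary search, so locating the last record costs $O(n\log K/K)$. To win with probability $\Omega(1/K)$, we only need to run this search with probability $1/K$. This explains the square root.

In general, gaps between records can mislead the search at every scale. We identify $O(K)$ records, recognizable online, at which this danger is substantial, and we cover them by guessing. A search that backtracks over scales handles all other records. The matching lower bound compares a random increasing sequence with its truncations by a change of measure.

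### 1.2 Further Related Works

The single-sample ratio $\frac12$ has been extended to matroids by Abdi et al. [1, 2] and to XOS valuations by Cristi and Zhang [7]. These algorithms evaluate hybrids of samples and values, and keep each part of the resulting optimum with probability $\frac12$. Our first algorithm has a guarantee of the same form, but theirs are given all $n$ samples. Such hybrids go back to [3], and Claim 2.1 below is an adaptive version of that paper's reduction.

For i.i.d. values, the effect of a linear number of samples is studied in [5], where there is no choice of distribution to sample. Secretary problems with a randomly chosen sample appear in [11, 4], and online allocation with randomly available samples in [8]. Cristi and Ziliotto [6] show that constantly many samples per box nearly match full information in several arrival models. Soto and Valdevenito [15] study secretary problems with a different form of interaction, namely queries to an ordinal oracle.

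The idea of backtracking, in place of repeating every unreliable step, comes from the noisy binary search of Feige, Raghavan, Peleg, and Upfal [9]. Lemma 4.1 uses the greedy selection from Vitali's covering lemma.

## 2 Preliminaries

**Prophet Inequality with Samples on Demand.** The algorithm knows $n$, but not the distributions $\mathcal D_1,\dots,\mathcal D_n$, which have finite means. At any time it may name a box $j$ and receive a fresh independent draw from $\mathcal D_j$. In particular, it may do so after seeing $X_i$ and before deciding on it.

The algorithm is *$c$-competitive* if its expected reward is at least $c\cdot\mathbb E[\max_i X_i]$ on every instance. It has *budget* $b$ if its expected number of requests is at most $b$ on every instance. Let $\rho(p)$ be the supremum of all $c$ such that, for every $n$, some algorithm with budget $pn$ is $c$-competitive. The classical bound gives $\rho(p)\le\frac12$. We write $\log$ for $\log_2$.

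**Theorem 2.1.** *There is a $\frac12$-competitive algorithm that samples each box once with probability $\frac12$, and otherwise does not sample it. Every $c$-competitive algorithm needs budget at least $(3c-1)(n-2)$. Hence $\rho(p)=\frac12$ if and only if $p\ge\frac12$.*

**Theorem 2.2.** *There is an absolute constant $a>0$ such that for all $p\in(0,\frac12]$,*
$$a\sqrt{\frac{p}{\ln(1/p)}}\ \le\ \rho(p)\ \le\ 7\sqrt{\frac{p}{\ln(1/p)}}.$$

**Theorem 2.3.** *Let* ALG *be $c$-competitive for $n$ boxes.*

1. *If, on every instance, each box $j$ is sampled with probability at most $p_j$, then $c\le(1+\sum_jp_j)/n$. In particular, a non-adaptive sampling rule with budget $pn$ has $c\le p+1/n$.*
2. *If* ALG *never requests more than $pn$ samples, then $c\le e(p+1/n)$.*
3. *If $c=\frac12$ and all requests precede the opening of box $1$, then* ALG *needs budget at least $n-3$.*

Part 1 is asymptotically tight when all $p_j=p\le\frac12$. Indeed, we can run the algorithm of Theorem 2.1 with probability $2p$ and otherwise do nothing.

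**Card Model.** An adversary writes numbers $z_1,\dots,z_n\ge0$ on face-down cards. The algorithm *turns* the cards in order and may take only the most recently turned one. At any time it may *peek* at a card that is still face down. A card that has been peeked at can never be taken.

Card $j$ is a *record* if $z_j>z_i$ for all $i<j$. Let $1=y_1<\dots<y_M$ be the positions of the records. The algorithm *wins* if it takes card $y_M$, which carries the maximum number.

**Claim 2.1.** *If a card algorithm wins with probability at least $c$ on every sequence, then it yields a $c$-competitive algorithm that requests one sample for each card peeked at.*

*Proof.* Simulate the card algorithm, and fill in card $j$ when it is first looked at. If this is a peek, request a sample from $\mathcal D_j$ and write it on the card. Otherwise, write $X_j$.

Let $Z_j$ be the first draw made from $\mathcal D_j$, whether it serves as a sample or as the value. Its role is chosen before it is observed. We may therefore generate $(Z_1,\dots,Z_n)\sim\mathcal D_1\times\dots\times\mathcal D_n$ in advance, independently of the algorithm's coins. A card $j$ that is taken has not been peeked at, so $X_j=Z_j$. Conditioning on $(Z_j)_j$ shows that the expected reward is at least $c\cdot\mathbb E[\max_jZ_j]=c\cdot\mathbb E[\max_jX_j]$. □

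**Roadmap.** Section 3 gives the algorithm with half a sample per box. Section 4 gives the algorithm for small budgets. Section 5 proves all the impossibility results.

## 3 Stopping at the Maximum with Half a Sample

**Definition 3.1** (Alternate algorithm)**.** *Draw a uniform bit $\beta$, and examine the cards $j=1,\dots,n$ in order.*

- *If the number of records among cards $1,\dots,j-1$ has parity $\beta$, peek at card $j$.*
- *Otherwise, discard all cards before $j$ and turn card $j$.*

*After examining card $n$, take the most recently turned card, if there is one.*

In other words, when Alternate turns a record, it peeks ahead until it finds a larger number. If there is none, it takes the record. Otherwise, it discards all cards examined so far and resumes turning.

**Lemma 3.1.** *On every sequence, Alternate peeks at each card with probability $\frac12$ and wins with probability $\frac12$.*

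*Proof.* The number of records before card $j$ does not depend on $\beta$. Hence card $j$ is peeked at for exactly one value of $\beta$. Suppose that card $y_M$ is not peeked at, which has probability $\frac12$. The parity changes at $y_M$ and never changes again. All later cards are then examined by peeks, and card $y_M$ is taken. □

With Claim 2.1, this proves the algorithmic part of Theorem 2.1.

## 4 Stopping at the Maximum with a Small Budget

Fix the constants $A=2^8$ and $\Lambda=2^{13}$, and let $K\ge\Lambda$ be a power of two.

**Theorem 4.1.** *There is a card algorithm that, on every sequence, wins with probability $\Omega(1/K)$ and makes $O(n\log K/K^2)$ peeks in expectation.*

If $n\le K$, taking a uniformly random card suffices. We therefore assume $n>K$ and set $L=\lceil n/K\rceil\le 2n/K$.

An *interval* is a nonempty set of consecutive positions in $[n]$. An interval $I$ is *sparse* if it contains fewer than $|I|/L$ records. Throughout this section, $k$ ranges over the powers of two $1,2,4,\dots$.

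The *$k$-span* of the $m$-th record is the interval $(y_{m-k},y_m]$, where $y_j=0$ for $j\le0$. Let $g_k(m)$ be the size of the longest sparse interval inside this span, or $0$ if there is none. The $m$-th record is *flagged* if
$$\sum_k\left(\frac{g_k(m)}{kL}\right)^2>1. \tag{1}$$
This condition depends only on cards $1,\dots,y_m$, so it can be checked online without peeks.

**Lemma 4.1.** *Every sequence has at most $6K$ flagged records.*

*Proof.* Go through the sparse intervals from longest to shortest, and keep each one that is disjoint from those already kept. Call the resulting family $\mathcal J$. Every sparse interval meets a member of $\mathcal J$ that is at least as long. Put $b_J=|J|/L$, so that $\sum_{J\in\mathcal J}b_J\le K$.

The $k$-span of record $m$ meets $J$ only if $y_m\ge\min J$ and $y_{m-k}<\max J$. Since $J$ contains fewer than $b_J$ records, at most $k+b_J$ indices $m$ satisfy both conditions.

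Call a record *close* if its $k$-span meets some $J\in\mathcal J$ for some $k\le b_J$. For a fixed $J$, it suffices to consider the largest such $k$, which accounts for at most $2b_J$ records. So at most $2K$ records are close.

If record $m$ is not close, then $(g_k(m)/kL)^2$ is at most the sum of $(b_J/k)^2$ over the $J\in\mathcal J$ that meet its $k$-span. All these $J$ have $b_J<k$. Therefore
$$\sum_{m\text{ not close}}\ \sum_k\left(\frac{g_k(m)}{kL}\right)^2\le\sum_{J\in\mathcal J}\ \sum_{k>b_J}2k\cdot\frac{b_J^2}{k^2}\le\sum_{J\in\mathcal J}4b_J\le4K.$$
By (1), at most $4K$ of these records are flagged. □

If the last record is flagged, we can afford to guess it. Otherwise we search for it, using the following operation.

Suppose that the most recently turned card is a record $y$. A *jump* of width $w$ and rate $\lambda$ peeks at each card in $(y,y+w]\cap[n]$ independently with probability $\lambda$. If the largest number $\tau$ seen in this jump exceeds $z_y$, we advance to the first card whose number is at least $\tau$. Otherwise, we stay at $y$.

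A jump always ends at a record, so it never passes $y_M$. Moreover, if it peeks at a record, then it ends at or after that record.

**Definition 4.1** (Zoom algorithm)**.**

1. *Turn card $1$ and make a jump of width $n$ and rate $4/K$. Set $w=4KL$.*
2. *While $w>\Lambda L$, and for at most $100\log K$ rounds, make a jump of width $w$ and rate $AL/w$. If the position advances by more than $w/2$, double $w$. Otherwise, halve $w$.*
3. *Draw $j$ uniformly from $\{0,\dots,\Lambda\}$. Advance by $j$ records without peeking, and take the card reached if this is allowed.*

On every sequence, Zoom makes at most $4n/K+100AL\log K=O(n\log K/K)$ peeks in expectation.

**Lemma 4.2.** *If the last record is not flagged, Zoom wins with probability at least $\frac1{2(\Lambda+1)}$.*

*Proof.* Write $g_k=g_k(M)$, so that
$$\sum_k(g_k/kL)^2\le1. \tag{2}$$
A *state* of Step 2 is a pair $(y,w)$ of a position and a width. Let $r$ be the number of records after $y$; it never increases. We always have
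$$y_M-y\le2rL. \tag{3}$$
Otherwise, $(y,y_M]$ would be sparse. It lies in the $k$-span of the last record for the $k$ with $r\le k<2r$, so we would get $g_k>kL$, contradicting (2).

Step 1 ends with $r\le K$ except with probability $e^{-4}$, because peeking at any of the last $K$ records ensures this. Until event (iv) below, we condition on an outcome of Step 1 with $r\le K$.

**Tense states.** Put $u=4rL/w$, and call a state *tense* if $u>1$. The initial state is not tense, and a round at most doubles $u$. In a state that is not tense, (3) gives $y_M-y\le w/2$, so the width is halved. Tense states fall into three cases. Let $\eta=e^{-A/16}=e^{-16}$.

*Case 1: $y+w\ge y_M$.* The window contains all $r$ remaining records. Call the round successful if it peeks at one of the last $\lceil r/4\rceil$ records. Then $r$ drops by a factor of at least $4$, so $u$ drops by a factor of at least $2$. The failure probability is at most $\exp(-\frac{AL}{w}\cdot\frac r4)=e^{-Au/16}\le\eta$.

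*Case 2: $y+w<y_M$, and $(y+w/2,y+w]$ is not sparse.* Call the round successful if it peeks at a record in this interval. Then $w$ doubles, so $u$ drops by a factor of at least $2$. The failure probability is at most $\exp(-\frac{AL}{w}\cdot\frac{w}{2L})\le\eta$.

*Case 3: $y+w<y_M$, and $(y+w/2,y+w]$ is sparse.* We call such a state a *trap*.

We follow Step 2 until it ends or first reaches a trap. The counts in (4), (5) and (i)–(iii) below refer to this truncated run.

**Excursions.** An *excursion* is a maximal sequence of consecutive tense states. It has *class* $k$ if its first state has $k/2<r\le k$. That state has $u\le2$, so its width satisfies $w\ge2rL>kL$. By (3), it belongs to Case 1. If the round played from it succeeds, no further excursion of class $k$ can occur. Hence
$$\mathbb E[\text{number of excursions of class }k]\le\frac1{1-\eta}\le2. \tag{4}$$

An excursion starts with $u\le2$. Each success at least halves $u$, and each failure at most doubles it. So the excursion can still be in progress after $s$ rounds only if at least $s/2$ of them have failed. Take a union bound over the set of failed rounds. Conditioned on the history up to the start of the excursion, this gives
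$$\Pr[\text{the excursion has more than }s\text{ states}]\le2^s\eta^{s/2}=\gamma^s,\qquad \gamma\overset{\rm def}{=}2e^{-8}<10^{-3}. \tag{5}$$

We now bound the probabilities of four bad events.

*(i) A trap is reached.* Suppose that this happens after $s$ rounds of an excursion of class $k$. Then $s\ge1$, and the current width exceeds $2^{-s}kL$. The sparse interval of the trap has size $w/2$ and lies in the $k$-span of the last record. Thus $2^{-s}\le2g_k/(kL)$.

Apply (5) to the least $s\ge1$ that satisfies this inequality. The excursion reaches a trap with probability at most
$$\gamma^s=(4\gamma)^s4^{-s}\le16\gamma\,(g_k/kL)^2.$$
If $g_k=0$, it cannot reach a trap at all. By (4) and (2), event (i) has probability at most $32\gamma$.

*(ii) All $100\log K$ rounds are used.* There are $\log K+1$ possible classes. By (4) and (5), the expected number of tense states is at most $4(\log K+1)$. Only a tense state can lead to a doubling, and halvings outnumber doublings by at most $\log(4K/\Lambda)\le\log K$. The expected number of rounds is therefore at most $9\log K+8\le10\log K$. By Markov's inequality, event (ii) has probability at most $\frac1{10}$.

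*(iii) The run ends with $w=\Lambda L$ and $r>\Lambda$.* The final state is then tense. Its excursion has class $k=2^j\Lambda$ for some $j\ge1$. That excursion began with width above $kL$, so it has lasted at least $j$ rounds. By (4) and (5), event (iii) has probability at most $\sum_{j\ge1}2\gamma^j\le4\gamma$.

*(iv) Card $y_M$ is peeked at.* Here we consider the full run, without conditioning. Step 1 contributes at most $4/K$.

Between the starts of two rounds of Step 2 with the same width $w$, there is a doubling either from $w$ or from $w/2$. The position thus advances by more than $w/4$. Consequently, at most four rounds of width $w$ have $y_M$ in their window. The widths used are $2^j\Lambda L$ with $j\ge1$. So event (iv) has probability at most
$$\frac4K+\sum_{j\ge1}\frac{4A}{2^j\Lambda}=\frac4K+\frac18.$$

Including the failure of Step 1, these probabilities sum to at most
$$e^{-4}+36\gamma+\frac1{10}+\frac4K+\frac18<\frac12.$$
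If none of the events occurs, Step 3 starts with $r\le\Lambda$, and card $y_M$ may still be taken. Zoom then wins when $j=r$. □

*Proof of Theorem 4.1.* With probability $1/K$, run Zoom. Otherwise, draw $j$ uniformly from $[6K]$ and take the $j$-th flagged record, without any peeks.

If the last record is flagged, we win with probability at least $\frac{1-1/K}{6K}$ by Lemma 4.1. If it is not, we win with probability at least $\frac1{2(\Lambda+1)K}$ by Lemma 4.2. The expected number of peeks is $\frac1K\cdot O(n\log K/K)$. □

Given $p\le\frac12$, let $K\ge\Lambda$ be the least power of two for which the bound on peeks in Theorem 4.1 is at most $pn$. Then $K=O\big(\sqrt{\ln(1/p)/p}\big)$. Claim 2.1 now gives the first inequality of Theorem 2.2.

## 5 Matching Lower Bounds

The bounds in this section hold in the original model. The algorithm may use numerical values, sample a box repeatedly, and accept a box that it has sampled. Fix a $c$-competitive algorithm ALG with finite budget $b$.

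**Example 5.1.** *Let $H$ be large. For $S\subseteq[n]$, the instance $I_S$ gives box $j$ the deterministic value $H^j$ if $j\in S$, and the value $0$ otherwise.*

We write $\Pr_S$ for probabilities in the run of ALG on $I_S$. In each proof we let $H\to\infty$, keeping $n$ and $b$ fixed.

**Claim 5.1.** *For nonempty $S$, we have $\Pr_S[\text{take box }\max S]\ge c-1/H$. If also $n\notin S$, then $\Pr_S[\text{reach box }n]\ge c$.*

*Proof.* The first statement holds because every other box is worth at most a $1/H$ fraction of the maximum.

For the second, modify $I_S$ so that box $n$ has value $\varepsilon^{-2}$ with probability $\varepsilon$, and $0$ otherwise. The prophet now gets at least $1/\varepsilon$. Until box $n$ is opened, the runs on the two instances agree unless a sample of box $n$ is nonzero. This has probability at most $\varepsilon b$. Whether box $n$ is reached is independent of $X_n$, so
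$$\frac c\varepsilon\le H^n+\frac1\varepsilon\Big(\Pr\nolimits_S[\text{reach box }n]+\varepsilon b\Big).$$
Multiply by $\varepsilon$ and let $\varepsilon\to0$. □

The two events in Claim 5.1 are disjoint. Hence, for every nonempty $S\subseteq[n-1]$,
$$\Pr\nolimits_S[\text{stop before box }\max S]\le1-2c+1/H. \tag{6}$$

*Proof of the lower bound in Theorem 2.1.* Fix $1<j<n$. The event that ALG takes box $1$ without sampling box $j$ has the same probability on $I_{\{1\}}$ and on $I_{\{1,j\}}$. By (6), this probability is at most $1-2c+1/H$. On $I_{\{1\}}$, box $1$ is taken with probability at least $c-1/H$. So on this instance, box $j$ is sampled with probability at least $3c-1-2/H$. Summing over $j$ gives $b\ge(3c-1)(n-2)$. In particular, $\rho(p)\le\frac{1+p}3<\frac12$ for $p<\frac12$. □

For small budgets we use a random instance. Let $S$ contain each box independently with probability $\delta\in(0,1)$, and let $S_t=(S\cap[t-1])\cup\{t\}$. Denote by $Q$ the law of the run on $I_S$, and by $P_t$ the law of the run on $I_{S_t}$. Both laws include the randomness of $S$. Let $N$ be the number of samples requested. Its expectation is at most $b$ under each of these laws.

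**Claim 5.2.** *For every $m\ge0$,*
$$\sum_{t=1}^nP_t[\text{take box }t,\ N\le m]\le\frac1\delta\,\mathbb E_Q\big[(1-\delta)^{-N}\mathbf 1\{N\le m\}\big].$$

*Proof.* Fix $t$, the coins of ALG, and $S\cap[t-1]$. These determine the run on $I_{S_t}$. Suppose that this run takes box $t$ after $s$ requests. The run on $I_S$ is identical whenever $t\in S$ and none of the sampled boxes after $t$ belongs to $S$. This has conditional probability at least $\delta(1-\delta)^s$. Therefore
$$Q[\text{take box }t,\ N=s]\ge\delta(1-\delta)^s\,P_t[\text{take box }t,\ N=s].$$
Divide by $\delta(1-\delta)^s$, and sum over $t$ and $s\le m$. The events on the left are disjoint. □

*Proof of the second inequality in Theorem 2.2.* Let $b=pn$ and $\theta=\sqrt{p/\ln(1/p)}$. If $p>1/e$, then $7\theta>1$ and there is nothing to prove. So assume $p\le1/e$, which gives $\theta\le\sqrt p$. Take any $n\ge2/\theta$, and set
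$$\delta=\frac1{\theta n}\le\frac12,\qquad m=\theta n\log_4(1/\theta).$$
Then $4^{\delta m}=1/\theta$. By convexity, for $0\le s\le m$,
$$(1-\delta)^{-s}\le4^{\delta s}\le1+\frac s{\theta m}.$$
Markov's inequality gives $P_t[N>m]\le pn/m$ for each $t$. Combining these bounds with Claims 5.1 and 5.2, we obtain
$$n\Big(c-\frac1H\Big)\le\sum_{t=1}^nP_t[\text{take box }t]\le\theta n\Big(1+\frac{pn}{\theta m}\Big)+n\cdot\frac{pn}m.$$
Since $\log_4(1/\theta)\ge\frac{\ln(1/p)}{2\ln4}$, it follows that
$$c\le\theta+\frac{2p}{\theta\log_4(1/\theta)}\le(1+4\ln4)\,\theta<7\theta.\qquad\square$$

*Proof of Theorem 2.3.*

*Part 1.* Let $F_\ell=\Pr_{[\ell]}[\text{take one of the boxes }1,\dots,\ell]$, with $F_0=0$. The runs on $I_{[\ell-1]}$ and $I_{[\ell]}$ agree until box $\ell$ is sampled or opened. So on $I_{[\ell]}$, ALG stops before box $\ell$ with probability at least $F_{\ell-1}-p_\ell$. By Claim 5.1,
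$$F_\ell\ge F_{\ell-1}-p_\ell+c-1/H.$$
Sum over $\ell$ and use $F_n\le1$.

*Part 2.* Apply Claims 5.1 and 5.2 with $m=pn$ and $\delta=1/(pn+1)$. They give
$$nc\le(pn+1)\Big(1+\frac1{pn}\Big)^{pn}\le e(pn+1).$$

*Part 3.* Answer all requests as in $I_{\{1\}}$. The set $U$ of unsampled boxes then depends only on the coins of ALG. For $1\le j<n$, let $T_j$ be the event that ALG, after these answers, takes box $j$ when shown the values of $I_{\{1,j\}}$. Claim 5.1 gives $\Pr[T_1]\ge\frac12-o(1)$ as $H\to\infty$.

For $j>1$, modify $I_{\{1\}}$ so that box $j$ has value $H^j$ with probability $\varepsilon=H^{-1/2}$, and $0$ otherwise. The answers to the requests change with probability at most $\varepsilon b$. Competitiveness on this instance gives
$$\tfrac12\,\varepsilon H^j\le H+\varepsilon H^j\big(\Pr[T_j]+\varepsilon b\big),$$
so $\Pr[T_j]\ge\frac12-o(1)$. The events $T_1$ and $T_j$ are disjoint, so their union has probability $1-o(1)$.

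Now let $1<j<j'<n$. If $j,j'\in U$ and $T_1\cup T_j$ occurs, then ALG stops before box $j'$ on $I_{\{1,j,j'\}}$. By (6), this has probability $o(1)$. Hence $\Pr[j,j'\in U]=o(1)$ for every such pair. With probability $1-o(1)$, at most one of the boxes $2,\dots,n-1$ is therefore unsampled on $I_{\{1\}}$. This gives $b\ge n-3$. □

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, and D. Mittal. On the strong matroid secretary conjecture and beyond. arXiv:2609.19118, 2026.

[2] H. Abdi, K. Banihashem, M. Hajiaghayi, Z. Huang, D. Mittal, and S. Singla. As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet. arXiv:2611.08869, 2026.

[3] P. D. Azar, R. Kleinberg, and S. M. Weinberg. Prophet inequalities with limited information. In *SODA*, 2014.

[4] J. Correa, A. Cristi, L. Feuilloley, T. Oosterwijk, and A. Tsigonias-Dimitriadis. The secretary problem with independent sampling. In *SODA*, 2021.

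[5] J. Correa, P. Dütting, F. Fischer, and K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. In *EC*, 2019.

[6] A. Cristi and B. Ziliotto. Prophet inequalities require only a constant number of samples. arXiv:2311.09141, 2023.

[7] A. Cristi and J. Zhang. An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511, 2026.

[8] M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

[9] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

[10] N. Gravin, H. Li, and Z. G. Tang. Optimal prophet inequality with less than one sample. In *WINE*, 2022.

[11] H. Kaplan, D. Naori, and D. Raz. Competitive analysis with a sample and the secretary problem. In *SODA*, 2020.

[12] U. Krengel and L. Sucheston. On semiamarts, amarts, and processes with finite value. *Probability on Banach Spaces*, 4:197–266, 1978.

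[13] A. Rubinstein, J. Z. Wang, and S. M. Weinberg. Optimal single-choice prophet inequalities from samples. In *ITCS*, 2020.

[14] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4):1213–1216, 1984.

[15] J. A. Soto and F. Valdevenito. Secretary problems with interactive ordinal queries. arXiv:2609.19016, 2026.
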